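\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\matt}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\col}{\operatorname{column}}
\newcommand{\done}{\ \rule{.1in}{.1in}\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\LARGE \bf A Short Proof of Spectrum Assignment for the\\
Distributed Control of Linear Multi-Channel Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}

\begin{abstract}
A short proof is given of a theorem of Wang, Fullmer, Liu and Morse: for a jointly observable linear system with $m>1$ channels and a strongly connected neighbor graph, the error spectrum of their distributed observer-based control can be freely assigned using one channel controller of dimension $m-1$, located at any agent. The earlier proof depends on the decentralized control theory of Corfmat and Morse and on the compensator theorem of Brasch and Pearson. Here the first is replaced by a rank-one perturbation and the second by a polynomial division. Only elementary linear algebra and the eigenvector test for observability are used.
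\end{abstract}

\section{Introduction}

The estimation error of a classical observer for $y=Cx$, $\dot x=Ax+Bu$ satisfies $\dot e=(A+KC)e$. If $(C,A)$ is observable and $C$ has just one row, it is easy to see why the spectrum of this equation can be assigned: the characteristic polynomial of $A+KC$ is an affine function of $K$, and observability makes this function one-to-one. Things are less transparent when $m$ agents each run an estimator, each apply their own control, and communicate only with their neighbors. Wang, Fullmer, Liu and Morse \cite{source} showed that the error spectrum can nonetheless be assigned, provided the system is jointly observable, the network is strongly connected, and one agent is given $m-1$ additional states.

Their proof, which also appears in the expanded paper \cite{long}, has five lemmas, after which two substantial theorems are invoked \cite{corfmat,brasch}. The purpose of this paper is to give a proof which is shorter and needs neither theorem. The main idea is to fix one scalar output and count the independent eigenvectors which it fails to detect. Once the error system is controllable by each agent, a small rank-one change in one agent's gains will remove one of these eigenvectors. The change cannot raise the count elsewhere, because all unobservable eigenvalues are confined to the roots of a polynomial which the change does not affect. Thus the count can be brought to zero, and what remains is a single-output problem much like the classical one.

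\section{The Problem}\label{problem}

The process to be controlled is
\begin{equation}\label{plant}
\dot x=Ax+\sum_{i=1}^m B_iu_i,\qquad y_i=C_ix,\quad i\in\mathbf m,
\end{equation}
where $x\in\R^n$, $m>1$, $\mathbf m=\{1,\ldots,m\}$, and all matrices are real. Agent $i$ senses $y_i$, applies $u_i$, and receives the state estimates of the agents whose labels lie in a fixed set $\mathcal N_i\subset\mathbf m$ containing $i$. The \emph{neighbor graph} $\mathbb N$ has an arc from $j$ to $i$ when $j\in\mathcal N_i$. Two assumptions are in force throughout:
\begin{enumerate}
\item $\mathbb N$ is strongly connected;
\item \eqref{plant} is \emph{jointly observable}, meaning that the pair $(\col\{C_1,\ldots,C_m\},A)$ is observable.
\end{enumerate}
The remaining assumptions of \cite{source}, namely joint controllability and $B_i\ne0$, $C_i\ne0$, will not be needed to assign the error spectrum.

A \emph{symmetric set} of complex numbers is the list of roots, with multiplicities, of a real monic polynomial. The problem is to make any given symmetric set of the right size the spectrum of the error system described in \S\ref{observer}. We shall use Hautus's test \cite{hautus}: a pair $(C,A)$ is observable if and only if $Cv\neq0$ for every complex eigenvector $v$ of $A$.

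\subsection{Decentralized Control}

The strategy of \cite{source,long}, which is retained here, is that of Corfmat and Morse \cite{corfmat}. Constant gains are first used to make a system controllable and observable through one channel, and a dynamic compensator is then placed in that channel. In \cite{source,long}, observability is obtained from the theory of complete complementary subsystems in \cite{corfmat}, and the compensator from Brasch and Pearson \cite{brasch}. Other treatments of the single-channel reduction include an elementary one for two channels \cite{potter} and one based on fixed modes \cite{lavaei}.

Several of the ideas used below are old. The use of feedback to reduce to a scalar input or output goes back to \cite{heymann,brasch,davison}. Rank tests on bordered pencils are central to \cite{corfmat,clements}. The invariance of zeros under feedback and the design of compensators by polynomial equations are textbook material \cite{kailath}. What this paper contributes is the counting argument in the proof of Proposition~\ref{prop}, which passes from $m$ channels to one scalar output in a single step.

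\section{Distributed Observer}\label{observer}

Observers with one enlarged estimator were developed, for processes without inputs, by Park and Martins \cite{park} and by Wang and Morse \cite{wangmorse}. Another construction for such processes is due to Mitra and Sundaram \cite{mitra}. For processes with inputs, \cite{kim} and \cite{zhao} establish stability of other distributed controls using large coupling gains; these are not spectrum assignment results.

The observer of interest here is the one in \cite{source}. Fix feedback matrices $F_i$ and an agent $q\in\mathbf m$. Agent $i$ applies $u_i=F_ix_i$, where $x_i\in\R^n$ is generated by
\begin{align*}
\dot x_i={}&\Big(A+\sum_{j=1}^mB_jF_j\Big)x_i+K_i(C_ix_i-y_i)\\
&+\sum_{j\in\mathcal N_i}H_{ij}(x_i-x_j)+\delta_{iq}\bar Cz,\\
\dot z={}&\bar Az+\bar K(C_qx_q-y_q)+\sum_{j\in\mathcal N_q}\bar H_j(x_q-x_j).
\end{align*}
Here $\delta_{iq}$ is the Kronecker delta and $z\in\R^{m-1}$ is the state of agent $q$'s \emph{channel controller}. Subtracting \eqref{plant} shows that the errors $e_i=x_i-x$ satisfy
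\begin{align}
\dot e_i={}&(A+K_iC_i)e_i+\sum_{j\in\mathcal N_i}H_{ij}(e_i-e_j)\nonumber\\
&+\sum_{j=1}^mB_jF_j(e_i-e_j)+\delta_{iq}\bar Cz,\quad i\in\mathbf m,\label{e1}\\
\dot z={}&\bar Az+\bar KC_qe_q+\sum_{j\in\mathcal N_q}\bar H_j(e_q-e_j).\label{e2}
\end{align}

\section{Spectrum Assignment}

Write $\epsilon=\col\{e_1,\ldots,e_m\}$, and let $\tilde B_i$ be the $i$th block of $n$ columns of the $mn\times mn$ identity. Define $\tilde A$ and $\tilde C_i$ by
\begin{align*}
(\tilde A\epsilon)_i&=Ae_i+\sum_{j=1}^mB_jF_j(e_i-e_j),\\
\tilde C_i\epsilon&=\col\{C_ie_i,\ (e_i-e_j)_{j\in\mathcal N_i}\}.
\end{align*}
Collect $K_i$ and the $H_{ij}$ in a block row $L_i$, and collect $\bar K$ and the $\bar H_j$ in a block row $\bar L$. Then \eqref{e1}, \eqref{e2} become
\begin{equation}\label{compact}
\dot\epsilon=M\epsilon+\tilde B_q\bar Cz,\qquad
\dot z=\bar Az+\bar L\tilde C_q\epsilon,
\end{equation}
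where
\[
M=\tilde A+\sum_{i=1}^m\tilde B_iL_i\tilde C_i .
\]
Let $\mathcal M$ be the set of all such $M$ as the $L_i$ range over real matrices. If $h$ is a row of $\tilde C_i$ and $a\in\R^n$, then adding $a$ to the corresponding column of $L_i$ shows that
\begin{equation}\label{closed}
M\in\mathcal M\quad\Longrightarrow\quad M+\tilde B_iah\in\mathcal M .
\end{equation}
Call $M\in\mathcal M$ \emph{regular} if all of the square matrices
\[
R_i(M)=\matt{\tilde B_i&M\tilde B_i&\cdots&M^{m-1}\tilde B_i},\quad i\in\mathbf m,
\]
are nonsingular. The key fact is the following.

\medskip
\begin{proposition}\label{prop}
Under the assumptions of \S\ref{problem}, for each nonzero row $c\in\R^{1\times mn}$ there is a regular $M\in\mathcal M$ such that $(c,M)$ is observable.
\end{proposition}
\medskip

\noindent From it we shall obtain Theorem 1 of \cite{source}.

\medskip
\begin{theorem}\label{main}
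Suppose that $m>1$, that \eqref{plant} is jointly observable, and that $\mathbb N$ is strongly connected. Let the $F_i$ and $q\in\mathbf m$ be arbitrary, and let $\Lambda$ be a symmetric set of $mn+m-1$ complex numbers. Then real matrices $K_i$, $H_{ij}$, $\bar A$, $\bar C$, $\bar K$, $\bar H_j$ can be chosen so that \eqref{e1}, \eqref{e2} has spectrum $\Lambda$.
\end{theorem}
\medskip

Two lemmas are needed. Both facts are from \cite{source}, and both are proved here in full. The first proof keeps the weighted tree and the gain scaling of \cite{source}, but replaces the induction on eigenvectors with an inspection of poles. The second is the argument of \cite[Lemma 1]{source}.

\medskip
\begin{lemma}\label{regular}
$\mathcal M$ contains a regular matrix.
\end{lemma}
\medskip

\noindent{\bf Proof of Lemma \ref{regular}:}
Each $\det R_i(M)$ is a polynomial in the gains. A product of nonzero real polynomials is nonzero at some point, so it suffices to make one given $R_i(M)$ nonsingular. Relabel the agents in order of their distance from $i$ in $\mathbb N$. Then $i=1$, and each $k>1$ has a neighbor $\rho_k<k$. Define $G\in\R^{m\times m}$ by
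\[
(G\eta)_1=0,\qquad (G\eta)_k=k(\eta_{\rho_k}-\eta_k),\quad k>1,
\]
and let $\beta$ be the first unit vector in $\R^m$. The entries of $f(s)=(sI-G)^{-1}\beta$ satisfy
\[
f_1=\frac1s,\qquad f_k=\frac{k}{s+k}\,f_{\rho_k},\quad k>1 .
\]
All numerators are nonzero constants, so for $k>1$ the function $f_k$ has a pole at $-k$, while $f_1,\ldots,f_{k-1}$ do not. Hence the $f_k$ are linearly independent over $\R$. It follows that $R=\matt{\beta&G\beta&\cdots&G^{m-1}\beta}$ is nonsingular, since by the Cayley--Hamilton theorem a row which annihilates $R$ also annihilates $f$.

Now set $H_{k\rho_k}=-gkI_n$ for $k>1$ and all other gains to zero, so that $M=\tilde A+gG\otimes I_n$. As $g\to\infty$, the matrix obtained from $R_1(M)$ by dividing each block $M^j\tilde B_1$ by $g^j$ tends to $R\otimes I_n$. Thus $R_1(M)$ is nonsingular for large $g$.\done

\begin{lemma}\label{seen}
If $v$ is a complex eigenvector of $M\in\mathcal M$, then $\tilde C_iv\ne0$ for some $i\in\mathbf m$.
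\end{lemma}
\medskip

\noindent{\bf Proof of Lemma \ref{seen}:}
Suppose all $\tilde C_iv=0$. Since $\mathbb N$ is strongly connected, $v=\col\{v_0,\ldots,v_0\}$ for some $v_0\neq0$, and $C_iv_0=0$ for all $i$. Moreover $Mv=\tilde Av=\col\{Av_0,\ldots,Av_0\}$, so $v_0$ is an eigenvector of $A$. This contradicts joint observability.\done

\noindent{\bf Proof of Proposition \ref{prop}:}
For $s\in\mathbb C$, put
\[
U_s(M)=\ker\matt{sI-M\\ c}\subset\mathbb C^{mn},
\]
and let $\nu(M)=\sum_s\dim U_s(M)$. Only eigenvalues of $M$ contribute, so $\nu(M)$ is a nonnegative integer. By Lemma~\ref{regular} we may choose, among the regular matrices, an $M$ for which $\nu(M)$ is least. By Hautus's test it is enough to show that $\nu(M)=0$.

Suppose instead that $0\ne v\in U_\lambda(M)$. By Lemma~\ref{seen}, some $\tilde C_i$ has a row $h$ with $hv\ne0$. Let $w$ be a nonzero complex row with $wM=\lambda w$. Neither $w$ nor $c$ annihilates the nonsingular matrix $R_i(M)$. Hence $w\tilde B_i\ne0$, and $cM^k\tilde B_i\ne0$ for some $k$. As $\R^n$ is not the union of two proper subspaces, there is an $a\in\R^n$ for which $b=\tilde B_ia$ satisfies
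\[
wb\ne0,\qquad cM^kb\ne0 .
\]
For real $\tau$, the matrix $M_\tau=M+\tau bh$ lies in $\mathcal M$ by \eqref{closed}, and it is regular when $\tau$ is small. A vector $p$ belongs to $U_s(M_\tau)$ exactly when
\begin{equation}\label{key}
(sI-M)p=\tau(hp)\,b,\qquad cp=0 .
\end{equation}

\emph{The dimension at $\lambda$ falls.} Let $s=\lambda$ and $\tau\ne0$. Multiplying the first equation in \eqref{key} by $w$ gives $hp=0$, and then \eqref{key} says that $p\in U_\lambda(M)$. Thus $U_\lambda(M_\tau)$ is a subspace of $U_\lambda(M)$ which does not contain $v$.

\emph{No dimension rises.} If $p\ne0$ solves \eqref{key}, then $\col\{p,\tau hp\}$ is a nonzero null vector of
\[
P(s)=\matt{sI-M&-b\\ c&0}.
\]
The polynomial $\det P(s)=\det(sI-M)\,c(sI-M)^{-1}b$ does not depend on $\tau$, and it is nonzero because $cM^kb\ne0$. So $U_s(M_\tau)=0$ for every $\tau$ unless $s$ is one of its finitely many roots. At each of these roots, $\dim U_s(M_\tau)\le\dim U_s(M)$ for small $\tau$, because a small perturbation cannot lower the rank of a matrix.

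Therefore $\nu(M_\tau)<\nu(M)$ for small $\tau\ne0$, contrary to the choice of $M$.\done

It remains to build the channel controller. This is a single-output case of the problem solved in \cite{brasch}, and it can be settled directly.

\medskip
\noindent{\bf Proof of Theorem \ref{main}:}
Agent $q$ has a neighbor other than itself, so $\tilde C_q$ has a nonzero row $c$. Take $M$ from Proposition~\ref{prop}. Let $\chi(s)=\det(sI-M)$, and let $\pi(s)$ be the real monic polynomial whose list of roots is $\Lambda$.

The linear map $\xi\mapsto\chi(s)\,c(sI-M)^{-1}\xi$ takes $\R^{mn}$ into the real polynomials of degree less than $mn$. It is one-to-one by observability, and hence onto. Choose $\xi$ so that its image is minus the remainder of $\pi$ on division by $\chi$. Then $\pi/\chi+c(sI-M)^{-1}\xi$ is a polynomial. Since $R_q(M)$ is nonsingular, there are $r_k\in\R^n$ with
\[
\xi=\sum_{k=0}^{m-1}M^k\tilde B_qr_k .
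\]
Put $r(s)=\sum_{k=0}^{m-1}s^kr_k$. Each $(sI-M)^{-1}(s^kI-M^k)$ is a polynomial matrix, so
\begin{equation}\label{d}
d(s)=\frac{\pi(s)}{\chi(s)}+c(sI-M)^{-1}\tilde B_q\,r(s)
\end{equation}
is also a real polynomial. It is monic of degree $m-1$, because the right side is $s^{m-1}+O(s^{m-2})$ as $s\to\infty$.

We now realize $r/d$. Let $\bar A$ be the companion matrix of $d$ and $\bar b$ the last unit vector in $\R^{m-1}$, so that
\[
(sI-\bar A)^{-1}\bar b=\col\{1,s,\ldots,s^{m-2}\}/d .
\]
Let the columns of $\bar C$ be the coefficients of $1,s,\ldots,s^{m-2}$ in $r-r_{m-1}d$. Then
\[
r/d=r_{m-1}+\bar C(sI-\bar A)^{-1}\bar b .
\]
Use \eqref{closed} to replace $M$ in \eqref{compact} by $M+\tilde B_qr_{m-1}c$. Since $c$ is a row of $\tilde C_q$, we can pick $\bar L$ with $\bar L\tilde C_q=\bar bc$. The coefficient matrix of \eqref{compact} is then
\[
\matt{M+\tilde B_qr_{m-1}c&\tilde B_q\bar C\\ \bar bc&\bar A}.
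\]
By the Schur complement formula, the identity $\det(I-XY)=\det(I-YX)$, and \eqref{d}, its characteristic polynomial is
\begin{align*}
&d\,\det\big(sI-M-\tilde B_q(r/d)c\big)\\
&\qquad=\chi\,\big(d-c(sI-M)^{-1}\tilde B_qr\big)=\pi .
\end{align*}
Its spectrum is therefore $\Lambda$.\done

\section{Concluding Remarks}

The proof shows that the channel controller needs only one scalar input, which may be any one component of $x_q-x_j$ for any one neighbor $j\ne q$.

It also recovers Proposition 1 of \cite{source}, in which the same constant gains serve every $q$. Pick a nonzero row $c_q$ of each $\tilde C_q$. By Proposition~\ref{prop}, the determinants of the $R_q(M)$ and of the observability matrices of the pairs $(c_q,M)$ are nonzero polynomials in the gains. Off the zero set of their product, every $(c_q,M)$ is observable and every $(M,\tilde B_q)$ is controllable with controllability index $m$. A designer may thus pick almost any constant gains and then compute agent $q$'s correction and channel controller as in the last proof. No bound on the size of the resulting gains is claimed.

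Joint controllability enters only when the process itself is to be regulated. Since
\[
\dot x=\Big(A+\sum_{i=1}^mB_iF_i\Big)x+\sum_{i=1}^mB_iF_ie_i ,
\]
the overall spectrum consists of $\Lambda$ and the spectrum of $A+\sum_iB_iF_i$. If \eqref{plant} is also jointly controllable, ordinary state feedback design assigns the latter, and any desired exponential rate of convergence is achieved.

\end{document}
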